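# The matrix-vector complexity of second-order cone linear complementarity problems with the GUS property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisection-Newton method of Zhang and Yang solves the second-order cone linear complementarity problem for a matrix $M$ with the globally uniquely solvable (GUS) property, after an $O(n^3)$ Hessenberg reduction. We determine how far this reduction can be replaced by matrix-vector products. Suppose that $\|M\|\le1$, $\|q\|\le1$, $\|M^{-1}\|\le\chi$ and the solution map is $\kappa$-Lipschitz, where $1000\le\chi\le\kappa$. Only products are counted, and the dimension is unrestricted. For an error $\epsilon\le1/\kappa$, we prove that $\Theta(\kappa\chi\log(1/\epsilon))$ products with $M$ are necessary and sufficient. If products with $M^\top$ are also allowed and $\log(1/\epsilon)\ge\log^2\kappa$, the number is $\Theta(\sqrt{\kappa\chi}\log(1/\epsilon))$. The lower bounds hold for all randomized algorithms, and the upper bounds are deterministic. In particular, without the transpose the worst-case cost is quadratic in $\kappa$.

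*2020 Mathematics Subject Classification.* Primary 90C33, 65Y20; Secondary 65F10.

*Key words and phrases.* Second-order cone, linear complementarity problem, GUS property, matrix-vector complexity, Krylov subspace.

## 1. Introduction

Let $\mathcal K=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\|\bar x\|\le x_1\}$ be the second-order cone, $n\ge2$. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the second-order cone linear complementarity problem (SOCLCP) asks for $x$ with
$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^\top(Mx+q)=0. \tag{1.1}$$
The matrix $M$ has the *GUS property* if (1.1) has exactly one solution $x^*=x(q)$ for every $q$. Positive definite matrices have this property, and so do some indefinite ones. Yang and Yuan [16] characterized it through the matrix $J=\operatorname{diag}(1,-I_{n-1})$ and a distinguished eigenvalue $\tau>0$ of $MJ$.

A nonzero solution satisfies
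$$(M-s^*J)x^*=-q \tag{1.2}$$
for a multiplier $s^*\ge0$. Zhang and Yang [17] decide from an eigenvector whether $s^*<\tau$, $s^*=\tau$ or $s^*>\tau$. They treat the case $s^*=\tau$ directly, and the other two by bisection and Newton steps. Each step costs $O(n^2)$ flops once $M$ has been brought to Hessenberg form, which takes $O(n^3)$ flops. For large problems, Krylov subspace methods were later proposed in [18] and, for symmetric positive definite $M$, in [11]. It is therefore natural to ask how many matrix-vector products a GUS problem requires.

Much is known for related problems. If $\|M\|\le1$ and $M$ is strongly monotone with modulus $1/\kappa$, then $O(\kappa\log(\kappa/\epsilon))$ products with $M$ suffice [13]. For linear systems, deterministic lower bounds are classical [12]. Dereziński, Epperly and Meyer [6] proved that randomized algorithms need $\Omega(\chi\log(1/\epsilon))$ products for systems with condition number $\chi$. They also proved that $\Omega(n)$ products are needed without the transpose, even when $\chi=1$. Chen et al. [4] determined the transpose-free complexity of linear systems in terms of the angle $\theta$ of a sector free of eigenvalues; the condition number enters with exponent $\pi/\theta$. These results do not settle the GUS case. A GUS matrix need not be monotone, and the eigenvalues of $MJ$ can leave only arbitrarily narrow sectors free (Remark 3.4).

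In this paper we consider the class $\mathcal G(\kappa,\chi)$ of GUS matrices such that
$$\|M\|\le1,\qquad\|M^{-1}\|\le\chi,\qquad\|x(q)-x(q')\|\le\kappa\|q-q'\|\quad\text{for all }q,q'.$$
Since $x(q)=-M^{-1}q$ on an open set, there is no loss in assuming $\chi\le\kappa$. The best constant $\kappa$ is the reciprocal of the distance from $M$ to the non-GUS matrices (Remark 2.5). Up to scaling, these classes thus exhaust the interior of the set of GUS matrices.

An algorithm receives $\kappa,\chi,\epsilon$ and a vector $q$ with $\|q\|\le1$. It must return $\hat x$ with $\|\hat x-x^*\|\le\epsilon$, with probability at least $2/3$. A *one-sided* algorithm accesses $M$ only through products $Mz$ with adaptively chosen $z$. A *two-sided* algorithm may also request $M^\top z$. All other computation is exact and is not counted. Let $N_1$ and $N_2$ be the least numbers of products that suffice in the two models, for all $M\in\mathcal G(\kappa,\chi)$ in all dimensions. For $1000\le\chi\le\kappa$ and $0<\epsilon\le1/16$ we prove, with absolute constants $c,C>0$, that
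$$c\,\kappa\chi\log\frac1\epsilon\le N_1\le C\,\kappa\chi\log\frac\kappa\epsilon, \tag{1.3}$$
$$c\sqrt{\kappa\chi}\,\log\frac1\epsilon\le N_2\le C\sqrt{\kappa\chi}\,\Big(\log\frac1\epsilon+\log^2\kappa\Big). \tag{1.4}$$
Thus these problems, unlike general linear systems, have a transpose-free complexity that is independent of $n$. At high accuracy, giving up the transpose exactly squares the dependence on the condition numbers.

The cases distinguished in [17] also differ in difficulty. For $s^*\ge\tau$, already $O(\sqrt{\kappa\chi}\log(\kappa/\epsilon))$ one-sided products suffice. The lower bound in (1.4) is proved with $s^*=\tau$, and the one in (1.3) with $0<s^*<\tau$.

The general tools we use, namely rotation arguments for lower bounds [5, 12] and potential theory for upper bounds [8], are standard. The new ingredient is a quantitative description of a crescent-shaped region that contains the eigenvalues of $MJ$ other than $\tau$. The gap between its two horns governs both bounds.

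Section 2 derives the crescent. Section 3 constructs the hard instances and proves the lower bounds. Sections 4 and 5 prove the upper bounds in (1.3) and (1.4), respectively, and Section 6 concludes.

## 2. Notation and preliminary results

Norms are Euclidean or spectral, and $e_1$ is the first coordinate vector. We write $P_{\mathcal K}$ for the projection onto $\mathcal K$, and $\mathcal L_k(A,b)$ for the real span of $b,Ab,\dots,A^{k-1}b$. We assume $2\le\chi\le\kappa$ and put $\delta=1/\kappa$, $\eta=1/\chi$. The positive absolute constants $c,C$ may change from line to line, and constant factors are absorbed into $\kappa^C$.

Put
$$[x,y]=x^\top Jy,\qquad A=JM,\qquad p=Jq.$$
Then (1.1) reads
$$x\in\mathcal K,\qquad y:=Ax+p\in\mathcal K,\qquad[x,y]=0. \tag{2.1}$$
For $x,y\in\mathcal K$ we have $[x,y]\ge0$. If both are nonzero, equality holds exactly when they lie on the same boundary ray. Hence a nonzero solution satisfies $y^*=s^*x^*$, that is, $(s^*I-A)x^*=p$.

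We need the following part of the characterization in [16], also stated in [17, Theorem 2.2].

**Theorem 2.1** (Yang and Yuan). *If $M$ has the GUS property, then $A$ is nonsingular, and there are $\tau>0$ and unit vectors $v,w\in\operatorname{int}\mathcal K$ with $Aw=\tau w$ and $A^\top v=\tau v$. Moreover, $[a,Aa]\ge0$ and $[a,A^{-1}a]\ge0$ whenever $[a,a]=0$.*

For $M\in\mathcal G(\kappa,\chi)$ we have $\delta\le\eta\le\tau\le1$. If $x^*\ne0$, then $v^\top p=(s^*-\tau)v^\top x^*$, so $s^*-\tau$ has the sign of $q^\top Jv$.

The hyperplane $V=v^\perp$ is invariant under $A$. Let $A_V$ be the restriction of $A$ to $V$. The projection onto $V$ along $w$ is $\Pi=I-wv^\top/(v^\top w)$, and it commutes with $A$.

Part (i) of the next lemma is a quantitative form of a condition that Balaji and Palpandi [2] related to Lipschitz continuity for Z-matrices.

**Lemma 2.2.** *Let $M\in\mathcal G(\kappa,\chi)$. Then:*

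*(i) $[a,Aa]\ge\delta\|a\|^2$ whenever $[a,a]=0$;*

*(ii) if $[u,u]\le0$, then $[u,(A-\tau I)u]\ge\delta\|u\|^2$ and $[u,(A^{-1}-\tau^{-1}I)u]\ge0$;*

*(iii) the balls of radius $\delta/3$ about $v$ and $w$ lie in $\mathcal K$;*

*(iv) $\|\Pi\|\le4\kappa$, and $\frac\delta3\|u\|^2\le-[u,u]\le\|u\|^2$ for $u\in V$.*

*Proof.* (i) We may take $a$ to be a unit vector in $\operatorname{bd}\mathcal K$. For $t>0$, the solution for $q_t=Ja-tMa$ is $ta$. The boundary of $\mathcal K$ is smooth at $Ja$ with inner unit normal $a$, so
$$\operatorname{dist}(q_t,\mathcal K)=t\max\{a^\top Ma,0\}+o(t).$$
Since $x(q)=0$ on $\mathcal K$, we have $t\le\kappa\operatorname{dist}(q_t,\mathcal K)$. Let $t\to0$.

(ii) The quadratic $\alpha\mapsto[u+\alpha w,u+\alpha w]$ has roots $\alpha_-\le0\le\alpha_+$. Consider
$$\alpha\mapsto[u+\alpha w,(A-\tau I)(u+\alpha w)]-\delta\|u+\alpha w\|^2.$$
This function is concave, because its first term is affine. By (i) it is nonnegative at $\alpha_\pm$, and hence at $0$. The second inequality follows in the same way from Theorem 2.1.

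(iii) For nonzero $a\in\operatorname{bd}\mathcal K$,
$$\delta\|a\|^2\le(Ja)^\top(A-\tau I)(a-w)=(Ja-v)^\top(A-\tau I)a.$$
Since $\|A-\tau I\|\le2$, we get $2\|a-w\|\ge\delta\|a\|\ge\delta(1-\|a-w\|)$. Thus $\|a-w\|\ge\delta/3$, and likewise $\|Ja-v\|\ge\delta/3$.

(iv) By (iii), $z^\top v\ge\delta/3$ for every unit vector $z\in\mathcal K$. The choice $z=w$ bounds $\Pi$, and $z=Jv$ gives $[v,v]\ge\delta/3$. For $u\in V$ we have $|u_1|v_1\le\|\bar u\|\|\bar v\|$, which implies $-[u,u]\ge[v,v]\,\|u\|^2$. The upper bound is immediate. ∎

Thus $\langle u,u'\rangle_*=-[u,u']$ is an inner product on $V$. We extend it to a Hermitian product on the complexification of $V$.

**Theorem 2.3.** *Let $M\in\mathcal G(\kappa,\chi)$. For $u$ in the complexification of $V$,*
$$\operatorname{Re}\langle Au,u\rangle_*\le(\tau-\delta)\|u\|_*^2,\qquad\|(A-\tfrac\tau2I)u\|_*\ge\tfrac\tau2\|u\|_*,\qquad\eta\|u\|\le\|Au\|\le\|u\|. \tag{2.2}$$
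*In particular, the eigenvalues of $A_V$ lie in the crescent $\operatorname{Re}\zeta\le\tau-\delta$, $|\zeta-\tau/2|\ge\tau/2$.*

*Proof.* By separating real and imaginary parts, it suffices to take $u$ real. The first inequality follows from Lemma 2.2(ii) and (iv). The second part of Lemma 2.2(ii), applied to $Au$, gives $\tau\langle Au,u\rangle_*\le\|Au\|_*^2$, which is the second inequality. The last follows from the definition of the class. ∎

The usual natural residual (see [9]) lets us extract an approximate solution from a subspace.

**Lemma 2.4.** *Let $M\in\mathcal G(\kappa,\chi)$ and $R(x)=x-P_{\mathcal K}(x-Mx-q)$. On every subspace $\mathcal L$ the function $\|R\|$ has a minimizer, and every minimizer $\hat x$ satisfies*
$$\|\hat x-x^*\|\le9\kappa\operatorname{dist}(x^*,\mathcal L).$$
*Finding $\hat x$ requires only the products of $M$ with a basis of $\mathcal L$.*

*Proof.* By the Moreau decomposition, $x-R(x)$ and $Mx+q-R(x)$ are orthogonal vectors of $\mathcal K$. So $x-R(x)$ is the solution for $q+(M-I)R(x)$, and $\|x-x^*\|\le(1+2\kappa)\|R(x)\|$. Also $\|R(x)\|\le3\|x-x^*\|$, because $R(x^*)=0$ and $P_{\mathcal K}$ is nonexpansive. These two inequalities prove the lemma. ∎

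**Remark 2.5.** The interpretation of $\kappa$ as a reciprocal distance is an instance of the radius theorems of [7], and is easily checked here. The solutions for $(M+\Delta,q)$ are the fixed points of $z\mapsto x(q+\Delta z)$, which is a contraction if $\|\Delta\|<1/\kappa$. Conversely, let $x\ne x'$ be the solutions for $q,q'$. There is a matrix $\Delta$ of norm $\|q-q'\|/\|x-x'\|$ with $\Delta(x-x')=q-q'$, and then both $x$ and $x'$ solve the problem $(M+\Delta,q-\Delta x)$.

## 3. Lower bounds for the SOCLCP

### 3.1. A family of GUS matrices

We begin with a partial converse of Theorem 2.3.

**Lemma 3.1.** *Let $0<\nu\le\tau/4$, and let $B$ be a real normal matrix whose eigenvalues satisfy*
$$\operatorname{Re}\zeta\le\tau-2\nu,\qquad|\zeta|^2-\tau\operatorname{Re}\zeta\ge\nu\tau+\frac{2\nu}\tau|\zeta|^2. \tag{3.1}$$
*Then $M=\operatorname{diag}(\tau,-B)$ has the GUS property, and its solution map is $(4/\nu)$-Lipschitz.*

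*Proof.* Here $A=\operatorname{diag}(\tau,B)$. Let $(x,y)$ and $(x',y')$ solve (2.1) for $p$ and $p'$. Put $u=x-x'$ and $e=p-p'$, so that $y-y'=Au+e$. If $x\ne0$, then $y=sx$ with $s\ge0$, and $p_1=(s-\tau)x_1$.

Suppose first that $p_1,p_1'\ge0$, and put $\lambda=\tau-\nu$. Either $x=0$ or $s\ge\tau$. In both cases $y-\lambda x\in\mathcal K$ and $[x,y-\lambda x]=0$, and the same holds for $(x',y')$. Hence $[u,Au+e-\lambda u]\le0$. By the first condition in (3.1), $[u,(A-\lambda I)u]\ge\nu\|u\|^2$. Therefore $\|u\|\le\|e\|/\nu$.

Suppose next that $p_1,p_1'\le0$, and put $\mu=1/\tau-\nu/\tau^2$. Either $x=y=0$ or $s\le\tau$. Thus $x-\mu y\in\mathcal K$ and $[y,x-\mu y]=0$, and likewise for $(x',y')$. Hence
$$[Au+e,\;u-\mu(Au+e)]\le0.$$
Put $Z^2=\|u\|^2+\|B\bar u\|^2/\tau^2$ with $Z\ge0$, so that $\|u\|\le Z$ and $\|Au\|\le\tau Z$. The second condition in (3.1) and the last display give
$$\nu Z^2\le[Au,u]-\mu[Au,Au]\le3Z\|e\|+\|e\|^2/\nu.$$
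It follows that $\|u\|\le Z\le4\|e\|/\nu$.

Taking $p=p'$ proves uniqueness. The map $z\mapsto P_{\mathcal K}z-z-MP_{\mathcal K}z$ sends $z$ to a vector $q$ with solution $x=P_{\mathcal K}z$, and $z=x-(Mx+q)$. So this map is injective. It is continuous and positively homogeneous, and hence onto by invariance of domain. This proves existence.

Finally, if $p_1p_1'<0$, split the segment from $p$ to $p'$ at the point where the first coordinate vanishes, and add the two estimates. ∎

### 3.2. From polynomials to algorithms

The next lemma combines a max-min property of normal matrices [10], Nemirovsky's resisting rotation [12], and a simple form of the reduction to block Krylov methods in [5]. We prove the version that we need.

**Lemma 3.2.** *Let $\nu=4/\kappa$ and $\max\{4\nu,\eta\}\le\tau\le1$. Let $S\subset\{\eta\le|\zeta|\le1\}$ be a nonempty compact set whose points satisfy (3.1), and let $s\in(0,1/4]\setminus S$. Suppose that for every $k$ and every real polynomial $f$ of degree at most $k$,*
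$$|f(s)|\le e^{\Gamma k}\max_S|f|. \tag{3.2}$$
*Consider a one-sided algorithm that uses at most $\ell$ products in dimension $n$. There are $M\in\mathcal G(\kappa,\chi)$ with distinguished eigenvalue $\tau$, and $q$ with $\|q\|\le1$ and $s^*=s$, for which*
$$\|\hat x-x^*\|\ge\tfrac14e^{-2\Gamma(\ell+1)}$$
*holds*

*(i) surely, if the algorithm is deterministic and $n\ge4\ell+9$;*

*(ii) with probability at least $7/9$, if it is randomized and $n\ge25(\ell+2)^2$.*

*If $S$ lies on a vertical line, the same is true for two-sided algorithms.*

*Proof.* Put $k=2\ell+2$. The real polynomials of degree at most $k$ form a space of dimension $k+1$. By (3.2) and separation, the functional $f\mapsto e^{-\Gamma k}f(s)$ lies in the convex hull of the functionals $f\mapsto\operatorname{Re}(\omega f(\zeta))$ with $\zeta\in S$, $|\omega|=1$. Carathéodory's theorem and the Cauchy–Schwarz inequality give points $\zeta_1,\dots,\zeta_{k+2}\in S$ and weights $m_j\ge0$ with sum $1$ such that
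$$e^{-\Gamma k}|f(s)|\le\Big(\sum_jm_j|f(\zeta_j)|^2\Big)^{1/2}\qquad(\deg f\le k). \tag{3.3}$$

*The instances.* For an integer $L\ge1$, identify $(\mathbb C^L)^{k+2}$ with $\mathbb R^N$, where $N=2L(k+2)$. Let $D$ multiply the $j$th block by $\zeta_j$. This is a real normal matrix with eigenvalues $\zeta_j,\bar\zeta_j$. Let $u$ be the unit vector with blocks $\sqrt{m_j}\,e_1$, and put $b=(sI-D)u$ and $\mathcal L_j=\mathcal L_j(D,b)$. Every vector of $u-\mathcal L_k$ has the form $f(D)u$ with $\deg f\le k$ and $f(s)=1$. By (3.3),
$$\operatorname{dist}(u,\mathcal L_k)\ge e^{-\Gamma k}. \tag{3.4}$$

For an orthogonal matrix $Q$ of order $N$, define
$$M=\operatorname{diag}\big(\tau,\,-QDQ^\top,\,\tfrac12I_{n-N-1}\big),\qquad p=\tfrac12(s-\tau,\;Qb,\;0).$$
The number $-1/2$ satisfies (3.1), so $M\in\mathcal G(\kappa,\chi)$ by Lemma 3.1. The solution is $x^*=\frac12(1,Qu,0)$, with $s^*=s$. Also $\|p\|\le(1+s)/\sqrt2\le1$.

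Only the middle block depends on $Q$. We may therefore regard the algorithm as receiving $Qb$, multiplying vectors by $QDQ^\top$, and returning an approximation $\hat y$ of $Qu/2$.

We define $Q$ gradually, as an isometry on a growing subspace $W$. Initially $W=\mathcal L_1$. There are two kinds of extension.

(a) The algorithm presents a query or an output $y\notin QW$. We choose a unit vector $h\perp W$, adjoin it to $W$, and map it to the normalized component of $y$ orthogonal to $QW$. Now $Q^\top y$ is determined and lies in $W$.

(b) To answer a query $y$ we need the image of $DQ^\top y$. If this vector is not in $W$, we adjoin its normalized component orthogonal to $W$, and map that component to a unit vector orthogonal to $QW$.

Every orthogonal completion of $Q$ is consistent with all the answers.

*Deterministic algorithms.* Take $L=1$, so that $N=4\ell+8$. We have $\dim\mathcal L_j=j$ for $j\le k$. Otherwise $\mathcal L_k$ would be $D$-invariant and would contain $u=(sI-D)^{-1}b$, contrary to (3.4). So whenever $W\subset\mathcal L_j$ with $j<k$, we can choose $h\in\mathcal L_{j+1}$ in (a). After $i$ queries we then have $W\subset\mathcal L_{2i+1}$, and finally $Q^\top\hat y\in\mathcal L_k$. Now (3.4) proves (i).

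*Randomized algorithms.* Take $L=6(\ell+2)$, so that $N=24(\ell+2)^2$. Let $Q$ be Haar distributed, and fix the algorithm's random choices. Conditionally on its revealed part, $Q$ is uniform among the orthogonal completions. We can thus generate $Q$ by making the choice of $Qb$, all choices in (a) and (b), and the final completion uniformly at random. In particular, the $i$th vector $h$ can be taken to be the normalized projection onto $W^\perp$ of a fresh standard Gaussian vector $g_i$, where $i\le\ell+1$.

Let $G_j\subset\mathbb C^L$ be the complex span of the $j$th blocks of $g_1,\dots,g_{\ell+1}$. The space $G=\bigoplus_jG_j$ is $D$-invariant. By induction, $W\subset\mathcal L_{i+1}+G$ after $i$ queries, and $Q^\top\hat y\in\mathcal L_k+G$.

The squared length of the projection of $e_1$ onto $G_j$ has the distribution $\operatorname{Beta}(\ell+1,L-\ell-1)$. Its mean is at most $1/6$ and its variance is at most $(\ell+1)/L^2$. By Chebyshev's inequality, it exceeds $3/4$ with probability at most $1/(9(\ell+2))$. There are $2(\ell+2)$ blocks, so with probability at least $7/9$ this happens in none of them.

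In that event $\operatorname{dist}(z,G)\ge\|z\|/2$ for every $z$ whose blocks are complex multiples of $e_1$. All vectors of $u-\mathcal L_k$ are of this kind. By (3.4), $\|\hat y-Qu/2\|\ge e^{-\Gamma k}/4$. Averaging over the algorithm's random choices and then fixing a suitable $Q$ proves (ii).

If $S\subset\{\operatorname{Re}\zeta=\sigma\}$, then $D^\top=2\sigma I-D$. A product with $M^\top$ can then be simulated by one product with $M$. ∎

### 3.3. Two hard spectra

**Theorem 3.3.** *Let $1000\le\chi\le\kappa$ and $0<\epsilon\le1/16$. Suppose an algorithm attains accuracy $\epsilon$ on $\mathcal G(\kappa,\chi)$ in dimension $n$ with at most $\ell$ products. Assume $n\ge4\ell+9$ if it is deterministic, and $n\ge25(\ell+2)^2$ if it is randomized.*

*(i) If it is one-sided, then $\ell\ge c\kappa\chi\log(1/\epsilon)$. This holds already for instances with $0<s^*<\tau$.*

*(ii) If it is two-sided, then $\ell\ge c\sqrt{\kappa\chi}\log(1/\epsilon)$. This holds already for instances with $s^*=\tau$.*

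*Both bounds remain valid if $\tau$, $v$, $w$ and $s^*$ are given to the algorithm.*

*Proof.* Put $\nu=4/\kappa$. We use the extremal growth of the Chebyshev polynomials in the following form. Let $0<\beta\le1/2$. A real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by
$$\Big(\frac{1+\beta}{1-\beta}\Big)^k\le e^{4\beta k}\qquad\text{at real points of modulus at most }\frac{1+\beta^2}{1-\beta^2}. \tag{3.5}$$

(i) Take $\tau=1/2$ and $s=36/\chi$, so that $9\nu\le s\le0.036$. Let $\zeta_0$ and $r\in[1/4,1/2]$ be the center and radius of the circle with diameter $[-s,\frac12+9\nu]$. Define the arc
$$S=\{\zeta_0+re^{i\theta}:\cos\theta\le1-44\nu\}.$$
On $S$ we have $s\le|\zeta|\le1$ and $\operatorname{Re}\zeta\le\frac12+9\nu-44\nu r\le\frac12-2\nu$. Moreover $|\zeta-\frac14|\ge\frac14+9\nu$, so
$$|\zeta|^2-\tfrac12\operatorname{Re}\zeta\ge\tfrac92\nu\ge\tfrac12\nu+4\nu|\zeta|^2.$$
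Thus (3.1) holds.

The omitted arc is $|\theta|<\varphi$, where $\beta:=\sin(\varphi/2)=\sqrt{22\nu}<1/2$. Hence $\varphi\le\pi\beta<\pi/2$. Let $f$ be a real polynomial of degree at most $k$ with $|f|\le1$ on $S$, and put $F(\omega)=f(\zeta_0+r\omega)$. Then $|F(e^{i\theta})|^2$ is a polynomial of degree at most $k$ in $\cos\theta$, bounded by $1$ on $[-1,1-2\beta^2]$. By (3.5), $\log|F|\le2\beta k$ on the omitted arc.

We have $f(s)=F(-a)$, where $a=1-2s/r\in[1-8s,1)$. On the omitted arc $|e^{i\theta}+a|\ge1$. Since $\log|F|$ is subharmonic,
$$\log|f(s)|\le\frac{2\beta k}{2\pi}\int_{-\varphi}^{\varphi}\frac{1-a^2}{|e^{i\theta}+a|^2}\,d\theta\le32s\beta^2k.$$
So (3.2) holds with $\Gamma=101376/(\kappa\chi)$.

(ii) Take $s=\tau=16/\chi\ge4\nu$ and $\gamma=\sqrt{10\nu\tau}<1/4$. Define
$$S=\{\tau-2\nu+it:\gamma\le|t|\le1/2\}.$$
On $S$ we have $\eta\le|\zeta|\le1$ and
$$|\zeta|^2-\tau\operatorname{Re}\zeta\ge t^2-2\nu\tau\ge3\nu\tau+t^2/2\ge\nu\tau+2\nu|\zeta|^2/\tau.$$
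Thus (3.1) holds again.

Let $f$ be a real polynomial of degree at most $k$ with $|f|\le1$ on $S$, and put $F(\omega)=f(\tau-2\nu+\omega)$. Then $|F(it)|^2$ is a polynomial of degree at most $k$ in $t^2$, bounded by $1$ on $[\gamma^2,1/4]$. By (3.5) with $\beta=2\gamma$, we have $|F|\le e^{4\gamma k}$ on the whole segment $i[-\frac12,\frac12]$. Bernstein's growth estimate for a segment gives
$$|f(s)|=|F(2\nu)|\le e^{4\gamma k}\big(4\nu+\sqrt{1+16\nu^2}\big)^k\le e^{8\gamma k}.$$
So (3.2) holds with $\Gamma=203/\sqrt{\kappa\chi}$.

In both cases $\Gamma\le1/4$, and Lemma 3.2 yields $\epsilon\ge\frac14e^{-2\Gamma(\ell+1)}$. Since $\epsilon\le1/16$, we get $\ell+1\ge\log(1/\epsilon)/(4\Gamma)\ge2$, and so $\ell\ge\log(1/\epsilon)/(8\Gamma)$. The quantities $\tau$, $s^*$ and $v=w=e_1$ do not depend on $Q$, which proves the last assertion. ∎

**Remark 3.4.** We note two consequences.

(a) For positive definite $M$, the only eigenvalue of $MJ$ with positive real part is $\tau$ [17, Theorem 2.3]. This fails for general GUS matrices. Lemma 3.1 with small $\nu$ shows that any finite set in $\{\operatorname{Re}\zeta<\tau,\ |\zeta-\tau/2|>\tau/2\}$ that is closed under conjugation can be the set of remaining eigenvalues.

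(b) The usual condition number of $M$ gives no dimension-free bound, even with the transpose. Indeed, we may fix $\chi=1000$ and let $\kappa\to\infty$.

## 4. An optimal transpose-free method

Let $M\in\mathcal G(\kappa,\chi)$. We slightly enlarge the region given by Theorem 2.3, and put
$$E=\Big\{\zeta\in\mathbb C:\ \frac\eta2\le|\zeta|\le2,\quad\operatorname{Re}\zeta\le\tau-\frac\delta2,\quad\Big|\zeta-\frac\tau2\Big|\ge\frac\tau2-\frac\delta4\Big\}.$$
Rotating a point of $E$ about the origin toward the negative real axis keeps it in $E$, and $[-2,-\eta/2]\subset E$. So $E$ is connected. Its complement is the union of
$$\Omega_0=\{|\zeta|<\tfrac\eta2\},\qquad\Omega_1=\{|\zeta-\tfrac\tau2|<\tfrac\tau2-\tfrac\delta4\},\qquad\Omega_2=\{\operatorname{Re}\zeta>\tau-\tfrac\delta2\}$$
and $\{|\zeta|>2\}$. Consecutive sets overlap, so the complement is also connected. Using $\Omega_0$, $\Omega_1$ and $\Omega_2$ on the intervals separated by $3\delta/8$ and $\tau-3\delta/8$, we find
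$$\operatorname{dist}(s,E)\ge\max\{\delta/8,\,s-1\}\ge\delta(1+s)/32\qquad(s\ge0). \tag{4.1}$$

Let $\Phi$ map the exterior of $E$ conformally onto $\{|\omega|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Green function $g=\log|\Phi|$ is positive and harmonic off $E$.

**Lemma 4.1.** *For $s\ge0$ we have $g(s)\ge c/\Lambda(s)$, where $\Lambda(s)=\kappa\chi$ for $s<\tau$ and $\Lambda(s)=\sqrt{\kappa\chi}$ for $s\ge\tau$.*

*Proof.* We use two consequences of Harnack's inequality in an open disc with center $\zeta_0$ and radius $r$ that is disjoint from $E$. First,
$$g(\zeta)\ge g(\zeta_0)\,\frac{r-|\zeta-\zeta_0|}{2r}. \tag{4.2}$$
Second, $g$ varies by at most a factor $9$ on the concentric closed disc of radius $r/2$.

Put $\lambda=\tau-\delta/2$ and $\gamma=\sqrt{\delta\tau}/4$. The minimum principle gives $g(\zeta)\ge\log(|\zeta|/2)$ for $|\zeta|>2$. Applying (4.2) with center $\lambda+4$ and radius $4$, we get $g(s)\ge c\gamma$ for all $s\ge\lambda+\gamma/2$.

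Next, $\lambda\ge\tau/2$ and
$$\Big(\frac\tau2-\frac\delta4\Big)^2-\Big(\lambda-\frac\tau2\Big)^2=\frac\delta4\Big(\tau-\frac{3\delta}4\Big)\ge\gamma^2.$$
So the disc $|\zeta-\lambda|<\gamma$ lies in $\Omega_1\cup\Omega_2$. Consequently
$$g(\zeta)\ge c\gamma\qquad\text{for }|\zeta-\lambda|\le\gamma/2. \tag{4.3}$$
Thus $g\ge c\gamma\ge c\sqrt{\delta\eta}$ on $[\lambda,\infty)$, which covers $s\ge\tau$.

For $\tau/2\le s\le\lambda$, the closed disc with center $s$ and radius $\lambda-s\le\tau/2$ lies in $\Omega_1$. Its boundary points $s+(\lambda-s)e^{i\theta}$ with $|\theta|\le\gamma/\tau$ are covered by (4.3). The mean value property gives $g(s)\ge c\gamma^2/\tau\ge c\delta$.

For $3\eta/8\le s\le\tau/2$, inequality (4.2) in $\Omega_1$ gives $g(s)\ge g(\tau/2)(s-\delta/4)\ge c\delta\eta$. Finally, Harnack's inequality in $\Omega_0$ gives $g(s)\ge c\,g(3\eta/8)$ for $0\le s\le3\eta/8$. ∎

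**Lemma 4.2.** *For $s\ge0$ we have $\|(sI-A_V)^{-1}\|\le\kappa^C/(1+s)$. For each $k\ge1$ there is a real polynomial $f_s$ of degree less than $k$ with*
$$\|(sI-A_V)^{-1}-f_s(A_V)\|\le\kappa^Ce^{-ck/\Lambda(s)}.$$

*Proof.* If $\zeta\notin\operatorname{int}E$, then (2.2) shows that $\zeta I-A_V$ is bounded below by $\delta/4$ in one of the two norms on $V$. By Lemma 2.2(iv), $\|(\zeta I-A_V)^{-1}\|\le\kappa^C$. The boundary of $E$ consists of finitely many arcs and segments of bounded total length. Cauchy's formula therefore gives
$$\|f(A_V)\|\le\kappa^C\max_E|f| \tag{4.4}$$
for $f$ holomorphic near $E$. Together with (4.1), this proves the first assertion.

Let $\Psi=\Phi^{-1}$. The Faber polynomials $F_j$ of $E$ (see [15]) have degree $j$, are real by symmetry, and satisfy
$$\frac{\Psi'(\omega)}{\Psi(\omega)-\zeta}=\sum_{j\ge0}F_j(\zeta)\,\omega^{-j-1}\qquad(\zeta\in E,\ |\omega|>1).$$
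Since $\Psi$ is univalent and omits $\zeta$, Koebe's one-quarter theorem [14] bounds the left side by $4/(|\omega|-1)$. Cauchy's estimate on $|\omega|=1+1/(j+1)$ then gives $|F_j|\le4e(j+1)$ on $E$. Setting $\omega=\Phi(s)$ yields
$$\frac1{s-\zeta}=\frac{\Phi'(s)}{\Phi(s)}\sum_{j\ge0}F_j(\zeta)\,\Phi(s)^{-j}.$$
Koebe's theorem also gives $|\Phi'(s)/\Phi(s)|\le4/\operatorname{dist}(s,E)\le32\kappa$. Let $f_s$ be the sum of the terms with $j<k$. Its error on $E$ is at most
$$C\kappa\sum_{j\ge k}(j+1)e^{-jg(s)}\le\frac{C\kappa\,e^{-kg(s)/2}}{(1-e^{-g(s)/2})^2}.$$
Now apply Lemma 4.1 and (4.4). ∎

The method needs to know neither these polynomials nor $\tau$.

> **Algorithm 1.** A transpose-free method for the SOCLCP.
>
> INPUT: Products with $M$, a vector $q$ and an integer $k$.
> OUTPUT: An approximate solution $\hat x$.
>
> Step 1: With at most $4k$ products, form $\mathcal L=\mathcal L_{2k}(A,p)+\mathcal L_{2k}(A,e_1)$ and the restriction of $M$ to $\mathcal L$.
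>
> Step 2: Return a minimizer $\hat x$ of $\|R\|$ on $\mathcal L$.

**Theorem 4.3.** *Let $M\in\mathcal G(\kappa,\chi)$, $\|q\|\le1$ and $0<\epsilon<1$. Algorithm 1 has error at most $\epsilon$ if $k\ge C\kappa\chi\log(\kappa/\epsilon)$. If $q^\top Jv\ge0$, it suffices that $k\ge C\sqrt{\kappa\chi}\log(\kappa/\epsilon)$.*

*Proof.* Put $h(\zeta)=(\tau-\zeta)f_\tau(\zeta)$. Since $h(\tau)=0$, we have $h(A)=h(A_V)\Pi$. Hence
$$\|h(A)-\Pi\|\le\kappa^Ce^{-ck/\sqrt{\kappa\chi}}.$$
Moreover $(I-\Pi)e_1=(v_1/v^\top w)\,w$, and the coefficient is at least $1/\sqrt2$. Therefore
$$\operatorname{dist}\big(w,\mathcal L_{k+1}(A,e_1)\big)\le\kappa^Ce^{-ck/\sqrt{\kappa\chi}}. \tag{4.5}$$

If $x^*=0$, then $x^*\in\mathcal L$. Otherwise $\|x^*\|\le\kappa$ and
$$x^*=(I-\Pi)x^*+(s^*I-A_V)^{-1}\Pi p.$$
The first term is a multiple of $w$ of norm at most $5\kappa^2$. The second is within $\kappa^Ce^{-ck/\Lambda(s^*)}$ of $f_{s^*}(A)h(A)p\in\mathcal L_{2k}(A,p)$. Thus $\operatorname{dist}(x^*,\mathcal L)\le\kappa^Ce^{-ck/\Lambda(s^*)}$, and Lemma 2.4 completes the proof. ∎

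Theorems 3.3 and 4.3 prove (1.3). They also settle the deterministic complexity in each fixed dimension.

**Corollary 4.4.** *Let $1000\le\chi\le\kappa$, $0<\epsilon\le1/\kappa$ and $n\ge10$. The optimal number of products for deterministic one-sided algorithms on $\mathcal G(\kappa,\chi)$ in dimension $n$ is*
$$\Theta\big(\min\{n,\ \kappa\chi\log(1/\epsilon)\}\big).$$

*Proof.* For the upper bound, use Theorem 4.3 or recover $M$ from $n$ products. For the lower bound, either $\ell>(n-9)/4\ge n/40$ or Theorem 3.3 applies. ∎

In particular, $\Omega(n)$ products are needed already when $\kappa=\chi$ is of order $\sqrt n$. With ordinary dense products this is $\Omega(n^3)$ flops, the order of the Hessenberg reduction in [17].

## 5. A bisection-Newton method with the transpose

To prove the upper bound in (1.4) we follow the plan of [17], with bisection followed by a quadratically convergent refinement. We use bordered systems, which remain nonsingular at $s=\tau$. Throughout, $M\in\mathcal G(\kappa,\chi)$, and by scaling $\|p\|=1$.

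### 5.1. The bordered systems

For a unit vector $d$ and $t\in[0,1]$, put
$$H_t=tI-(1-t)A,\qquad T_t=\begin{bmatrix}H_t&-d\\ d^\top&0\end{bmatrix}.$$
Then $\|H_t\|\le1$ and $\|T_t\|\le2$. For $t<1$ and $s=t/(1-t)$, we have $H_t=(sI-A)/(1+s)$.

**Lemma 5.1.** *With $O(\sqrt{\kappa\chi}\log\kappa)$ products one can find a unit vector $d$ such that, for all $t\in[0,1]$:*

*(i) $\|T_t^{-1}\|\le\kappa^C$;*

*(ii) the vectors $d$, $\tau A^{-1}d$ and $b_t$ are within $\delta/6$ of $w$, where $(b_t,\beta_t)=T_t^{-1}(0,1)$.*

*Proof.* Suppose first that $d=w$. If $T_t(z,\theta)=(f,\alpha)$, then
$$\Pi z=(H_t|_V)^{-1}\Pi f,\qquad z=\Pi z+(\alpha-w^\top\Pi z)w,\qquad\theta=w^\top(H_tz-f).$$
So (i) follows from Lemma 4.2, and $b_t=w$. By perturbation, there is an absolute constant $C_0$ such that (i) and (ii) hold whenever $\|d-w\|\le\kappa^{-C_0}$.

To find such a vector, minimize $\|Ad-\sigma d\|$ over $\sigma\in[0,1]$ and unit vectors $d\in\mathcal L_{k+1}(A,e_1)$. Choose the sign so that $d_1\ge0$. By (4.5), the minimum is at most $\kappa^Ce^{-ck/\sqrt{\kappa\chi}}$. A bound of the same form holds for
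$$\Pi d=(\sigma I-A_V)^{-1}\Pi(\sigma d-Ad).$$
Since $d-\Pi d$ is a multiple of $w$ and $w_1\ge1/\sqrt2$, a choice $k=O(\sqrt{\kappa\chi}\log\kappa)$ gives $\|d-w\|\le\kappa^{-C_0}$. ∎

We fix this vector $d$.

**Lemma 5.2.** *For $0<\xi<1$, a system $T_tz=f$ can be solved with error at most $\xi\|f\|$ using $O(\sqrt{\kappa\chi}\log(\kappa/\xi))$ two-sided products.*

*Proof.* Let $u$ be a unit vector with $u_1=(Au)_1=0$. Put $\alpha=u^\top Au$ and $\beta=\|Au\|^2\ge\eta^2$. Lemma 2.2(ii), applied to $u$ and $Au$, gives $\alpha\le\tau-\delta$ and $\alpha\le\beta/\tau$. We claim that for $s\ge0$,
$$\|(sI-A)u\|^2=s^2-2s\alpha+\beta\ge\delta\eta/2.$$
This is clear if $\alpha\le0$. If $\alpha>0$, the left side is at least $\beta-\alpha^2$. This is at least $\beta/2$ when $\beta\le\tau^2/2$, and at least $\delta\beta/\tau\ge\delta\tau/2$ otherwise. The claim follows.

For $s\ge2$ we also have $\|(sI-A)u\|\ge(1+s)/3$. Hence $\|H_tu\|\ge\sigma:=\sqrt{\delta\eta}/5$ for all $t$. The vectors $(u,0)$ span a subspace of codimension at most three. So at most three singular values $\sigma_i$ of $T_t$ are smaller than $\sigma$, and these are at least $\kappa^{-C}$.

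We remove these outliers as in [1]. Minimize $\|f-T_tz\|$ over $\mathcal L_k(T_t^\top T_t,T_t^\top f)$, which takes $O(k)$ products. The minimum is at most $\|r(T_tT_t^\top)f\|$ for every real polynomial $r$ of degree at most $k$ with $r(0)=1$. Take for $r$ the product of the factors $1-\zeta/\sigma_i^2$ and the normalized Chebyshev polynomial of degree $k-3$ for $[\sigma^2,4]$. The residual is then at most $\kappa^Ce^{-\sigma(k-3)}\|f\|$. Lemma 5.1(i) turns this into the required error bound. ∎

### 5.2. The bisection phase

Put $(a_t,\alpha_t)=T_t^{-1}(p,0)$ and $\psi(z)=z_1-\|\bar z\|$. The function $\psi$ is superadditive, positively homogeneous and $\sqrt2$-Lipschitz. By Lemmas 2.2(iii) and 5.1(ii), $\psi(b_t)\ge\delta/6$. Hence $\mu\mapsto\psi(a_t+\mu b_t)$ increases with slope at least $\delta/6$. It has a unique zero $\mu_t$, and $|\mu_t|\le\kappa^C$. Put
$$z_t=a_t+\mu_tb_t\in\operatorname{bd}\mathcal K,\qquad\theta_t=\alpha_t+\mu_t\beta_t.$$
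Then $H_tz_t=p+\theta_td$. So the pair $x=(1-t)z_t$, $y=tz_t$ solves (2.1) for $p+\theta_td$, and
$$\|(1-t)z_t-x^*\|\le\kappa|\theta_t|. \tag{5.1}$$

By the slope bound, errors of size $\xi\le\delta/24$ in $a_t$ and $b_t$ move the zero by at most $\kappa^C\xi$. Lemma 5.2 therefore computes $(z_t,\theta_t)$ to accuracy $\xi$ with $O(\sqrt{\kappa\chi}\log(\kappa/\xi))$ products. Since $t\mapsto T_t^{-1}$ is $\kappa^C$-Lipschitz, the same bound shows that $t\mapsto\theta_t$ is $\kappa^C$-Lipschitz.

Assume now that we are in the nontrivial case
$$p\notin\mathcal K,\qquad-A^{-1}p\notin\mathcal K. \tag{5.2}$$
At $t=1$ we have $p=z_t-\theta_td$, and at $t=0$ we have $-A^{-1}p=z_t+\theta_tA^{-1}d$. Since $d$ and $A^{-1}d$ lie in $\mathcal K$, it follows that $\theta_0<0<\theta_1$.

Bisect $[0,1]$ according to the sign of a $\xi$-accurate value of $\theta_t$. The endpoints $t_-<t_+$ always satisfy $\theta_{t_-}\le\xi$ and $\theta_{t_+}\ge-\xi$. Once $t_+-t_-\le\xi$, we have $|\theta_{t_-}|\le\kappa^C\xi$. By (5.1), for any fixed constant $C'$ we obtain $x^*$ to accuracy $\kappa^{-C'}$ with $O(\sqrt{\kappa\chi}\log^2\kappa)$ products.

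### 5.3. The refinement phase

**Lemma 5.3.** *Assume (5.2), and let $\|\tilde x-x^*\|\le\rho<1$. With $O(\sqrt{\kappa\chi}\log(\kappa/\rho))$ two-sided products one can compute a vector within $\kappa^{C_1}\rho^2$ of $x^*$, where $C_1\ge1$ is an absolute constant.*

*Proof.* The vectors $x^*$ and $y^*$ lie on one ray. Put $z^*=x^*+y^*$ and $t^*=\|y^*\|/\|z^*\|$. Then $H_{t^*}z^*=p$ and $1\le\|z^*\|\le3\kappa$. Compute
$$\tilde y=A\tilde x+p,\qquad\tilde z=\tilde x+\tilde y,\qquad t=\frac{\|\tilde y\|}{\|\tilde x\|+\|\tilde y\|}.$$
The denominator is nonzero because $p\ne0$. We have $\|\tilde z-z^*\|\le2\rho$ and
$$(t-t^*)\|z^*\|=(1-t)\big(\|\tilde y\|-\|y^*\|\big)+t\big(\|x^*\|-\|\tilde x\|\big),$$
so $|t-t^*|\le\rho$. Now
$$T_t(z^*,0)=\big(p+(t-t^*)(I+A)z^*,\ d^\top z^*\big).$$
Replacing $(I+A)z^*$ by $(I+A)\tilde z$ changes the right side by at most $4\rho^2$. Thus $z^*$ is within $\kappa^C\rho^2$ of a linear combination of the first blocks of
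$$T_t^{-1}(p,0),\qquad T_t^{-1}((I+A)\tilde z,0),\qquad T_t^{-1}(0,1),$$
with coefficients of modulus at most $3\kappa$. The same holds for $x^*=(1-t^*)z^*$. Compute these three vectors to accuracy $\rho^2$ by Lemma 5.2, and apply Lemma 2.4 to the span of their first blocks. ∎

> **Algorithm 2.** A two-sided bisection-Newton method for the SOCLCP.
>
> INPUT: Products with $M$ and $M^\top$, a unit vector $q$, and $\kappa,\chi,\epsilon$.
> OUTPUT: An approximate solution $\hat x$.
>
> Step 1: Find $d$ as in Lemma 5.1.
>
> Step 2: Set $\rho=\kappa^{-2C_1}$. Run the bisection with target accuracy $\rho$ to obtain $\tilde x$.
>
> Step 3: While $\rho>\epsilon$, update $\tilde x$ as in Lemma 5.3 and replace $\rho$ by $\rho^{3/2}$.
>
> Step 4: Using the normal equations, compute $x'$ within $\epsilon$ of $-A^{-1}p$.
>
> Step 5: Return a minimizer of $\|R\|$ on $\operatorname{span}\{\tilde x,x'\}$.

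**Theorem 5.4.** *Let $M\in\mathcal G(\kappa,\chi)$, $\|q\|=1$ and $0<\epsilon<1$. Algorithm 2 has error at most $9\kappa\epsilon$ and uses $O\big(\sqrt{\kappa\chi}\,(\log(1/\epsilon)+\log^2\kappa)\big)$ products.*

*Proof.* We fix all iteration counts in advance from $\kappa$, $\chi$ and $\epsilon$, so the steps can be carried out whether or not (5.2) holds. Steps 1 and 2 use $O(\sqrt{\kappa\chi}\log^2\kappa)$ products. A pass through Step 3 uses $O(\sqrt{\kappa\chi}\log(1/\rho))$. The values of $\log(1/\rho)$ in these passes grow geometrically and stay below $\log(1/\epsilon)$, so their sum is $O(\log(1/\epsilon))$. Step 4 uses $O(\chi\log(\chi/\epsilon))$ products, and $\chi\le\sqrt{\kappa\chi}$.

Under (5.2), the inequality $\|\tilde x-x^*\|\le\rho$ is maintained, because $\kappa^{C_1}\rho^2\le\rho^{3/2}$. If (5.2) fails, then $x^*=0$ or $x^*=-A^{-1}p$. In every case $x^*$ is within $\epsilon$ of the subspace in Step 5, and Lemma 2.4 applies. ∎

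Replacing $\epsilon$ by $\epsilon/(9\kappa)$ and using Theorem 3.3(ii), we obtain (1.4).

## 6. Conclusions and future work

For $1000\le\chi\le\kappa$ and high accuracy, we have determined the matrix-vector complexity of the SOCLCP on $\mathcal G(\kappa,\chi)$ up to constant factors. The cost per digit is of order $\kappa\chi$ without the transpose and of order $\sqrt{\kappa\chi}$ with it. The lower bounds persist when the eigenpair and the multiplier are known. In this model, therefore, no better search for $s^*$ can improve these orders.

Several questions remain. Our upper bounds count only products and treat the auxiliary minimizations as exact, so a stable implementation with short recurrences is a separate problem. Spectral-set estimates for intersections of discs [3] may help to make the constants practical. At low accuracy, the two sides of (1.3) and (1.4) differ by logarithmic factors. The randomized lower bound uses a dimension quadratic in the number of products, and we do not know whether a linear dimension suffices. Finally, we do not know whether the exponent two in $\kappa$ persists for products of several second-order cones, the setting proposed in [17, Section 6].
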